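\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\m}{\mathfrak m}

\title[Optimal point supports and the Courant--Hilbert principle]{Optimal point supports and the failure of the Courant--Hilbert principle in higher dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far the first Dirichlet eigenvalue of $(-\Delta)^s$, $s>d/2$, can be raised by $n$ point supports, on a bounded open subset of $\R^d$ with negligible boundary and with a positive continuous density. It can never exceed the $(n+1)$-th eigenvalue, and for a string it reaches it. We prove that the ratio of the two quantities converges to a constant $\kappa(d,s)$, independent of the set and of the density, and we find the limit distribution of asymptotically optimal supports. The main result is that, for $d\geq2$, $\kappa(d,s)$ is bounded by an absolute constant smaller than one, and tends to zero as $s\to\infty$ with $d$ fixed. In particular, $n$ supports can raise the fundamental frequency of a clamped plate to its $(n+1)$-th frequency for at most finitely many $n$. For $d=1$ we compute $\kappa$, which equals one if and only if $s\geq1$. The results carry over to the sampling numbers of Sobolev embeddings. We also show that lattices are not optimal periodic patterns when $d\geq2$ and $s$ is large, or when $d\geq17$ and $s$ is an integer.
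\end{abstract}

\maketitle

\section{Introduction}

Where should finitely many supports be placed to make an elastic structure as stiff as possible? Questions of this kind are common in shape optimization and in optimal location. They also arise in approximation theory, where one has to decide at which points an unknown function should be measured; see \cite{bojima,busava,kriull,tilzuc13} and the references therein.

For a vibrating string the answer goes back to Courant and Hilbert \cite[pp.~463--464]{couhil}: $n$ nails can raise the first eigenvalue exactly to the $(n+1)$-th, and their place is at the zeros of the corresponding eigenfunction. We call this the \emph{Courant--Hilbert principle}. Tilli and Zucco \cite{tilzuc} placed it within a theory of minimax partitions of an interval, from which they deduced the distribution of the optimal nails and Weyl's law. They also listed higher order and fractional operators among those for which partition problems can be posed. Here we determine whether the principle survives as $n\to\infty$, in every dimension and for every power of the Laplacian for which point supports make sense. In this generality the points no longer cut the domain into independent pieces, so a different method is needed.

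Let $d\geq1$, let $s>d/2$ be real, and put $\alpha:=d/(2s)\in(0,1)$. Let $\Omega\subseteq\R^d$ be a nonempty bounded open set with $|\partial\Omega|=0$, and let $w\in C(\overline\Omega)$ be strictly positive. These assumptions hold throughout the paper. We consider the energy
\[
E(u):=\int_{\R^d}|\xi|^{2s}|\widehat u(\xi)|^2d\xi
\]
on $H^s_0(\Omega)$, the closure of $C_c^\infty(\Omega)$ in $H^s(\R^d)$, whose elements are continuous. Let $\la_1\leq\la_2\leq\dots$ be the eigenvalues of $E$ with respect to $\int w|u|^2$. The \emph{optimal support problem} is
\begin{equation}\label{problem}
\Lambda_n:=\sup_{\Sigma\subseteq\Omega,\ \sharp\Sigma\leq n}\la(\Sigma),\qquad
\la(\Sigma):=\min_{\substack{u\in H^s_0(\Omega)\setminus\{0\}\\ u=0\text{ on }\Sigma}}\frac{E(u)}{\int_\Omega w|u|^2}.
\end{equation}
For $d=s=1$ this is the nailed string, and for $d=s=2$ it is a clamped plate resting on $n$ columns. The min-max principle gives
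\begin{equation}\label{courant}
\Lambda_n\leq\la_{n+1}.
\end{equation}
In dimension one, the optimality of the zeros of eigenfunctions extends to equations with totally positive kernels, by work of Melkman and Micchelli \cite{melmic}. In any dimension the two sides of \eqref{courant} have the same order of growth. This is classical for Sobolev spaces, and it is now understood in great generality \cite{cdku,dokrul,kriull}. To our knowledge, for $d\geq2$ it was not known whether their ratio converges, nor whether it can tend to one.

In Section~\ref{sec.2} we keep $n$ fixed and prove a lower bound for $\Lambda_n$ in terms of the spectrum alone. This auxiliary step adapts the barrier method of \cite{baspsr,ravi}.

In Section~\ref{sec.3} we let $n\to\infty$. Theorem~\ref{teo.asy} states that the limit
\[
\kappa(d,s):=\lim_{n\to\infty}\frac{\Lambda_n}{\la_{n+1}}
\]
exists, is positive, and does not depend on $\Omega$ or $w$. It also states that asymptotically optimal supports are distributed with density proportional to $w^\alpha$. The constant $\kappa$ is characterized by a problem on periodic subsets of $\R^d$.

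Section~\ref{sec.4} contains the main results, Theorems~\ref{teo.gap} and \ref{teo.zero}. There is an absolute constant $c>0$ such that
\begin{equation}\label{main}
\kappa(d,s)\leq\frac1{1+c}\qquad\text{for all $d\geq2$ and all $s>d/2$},
\end{equation}
and moreover
\begin{equation}\label{main2}
\lim_{s\to\infty}\kappa(d,s)=0\qquad\text{for each fixed $d\geq2$}.
\end{equation}
Hence equality holds in \eqref{courant} at most finitely many times. This is a counterpart, for point supports, of Pleijel's theorem on nodal domains \cite{pleijel} and of its consequences for spectral minimal partitions \cite{hehote}.

The closest earlier results come from harmonic analysis. The bound $\kappa\leq1$ is a relative of Landau's density theorem \cite{landau}. Ortega-Cerd\`a \cite{ortega} and Wan \cite{wan} recently proved that a ball of dimension $d\geq2$ has no Riesz basis of exponentials, and the resulting density gap for frames with a given condition number is studied in \cite{lp}. As in those works, our obstruction comes from the roundness of a ball in frequency space. They concern systems with two-sided frame bounds, however. No such bounds are given in \eqref{problem}, where the supports may cluster and $d$ and $s$ are arbitrary. Our proofs do not use these results. They count the trigonometric polynomials that vanish on the supports, and follow one of them while the ball containing its spectrum is rotated about a point near its boundary.

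In Section~\ref{sec.5} we solve the one-dimensional periodic problem for every $s>1/2$. Equal spacing is optimal, and $\kappa(1,s)=1$ if and only if $s\geq1$. Thus \emph{the Courant--Hilbert principle holds asymptotically if and only if $d=1$ and $s\geq1$}. We then show that lattices are not optimal if $d\geq2$ and $s$ is large, or if $d\geq17$ and $s$ is an integer. Finally, we restate the results for sampling numbers.

We do not find the value of $\kappa(d,s)$ for any $d\geq2$. Our constant $c$ is very small, and we give no rate in \eqref{main2}.

\smallskip

\paragraph{\textbf{Notation}} Balls $B(z,r)$ are open, and $B_r:=B(0,r)$. The Lebesgue measure is $|\cdot|$ and the counting measure is $\sharp$. We set $\omega_d:=|B_1|$ and $c_d:=\omega_d/(2\pi)^d$, and $\m:=|\cdot|/\omega_d$ is the Lebesgue measure normalized by $\m(B_1)=1$. The Fourier transform is unitary. We write $\|\cdot\|$ for unweighted $L^2$ and $\ell^2$ norms, and $\|u\|_w^2:=\int w|u|^2$.

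\section{Optimal supports for fixed $n$}\label{sec.2}

The only information we need about the unconstrained spectrum is the following.

\begin{remark}[Weyl's law]
The eigenvalues satisfy
\begin{equation}\label{weyl}
\lim_{n\to\infty}\frac{n}{\la_n^{\alpha}}=W:=c_d\int_\Omega w^\alpha ,
\end{equation}
see \cite{birsol}, and also \cite{geis} for $w\equiv1$. Since $\alpha<1$, the series $\sum_k1/\la_k$ converges.
\end{remark}

\begin{theorem}[A lower bound]\label{teo.fixed}
For every $n\in\mathbb N$ and every $\tau\geq0$,
\[
\Lambda_n\geq\frac{n+1}{\sum_k(\la_k+\tau)^{-1}}-\tau .
\]
\end{theorem}

The supports are chosen one at a time, by the barrier method of Batson, Spielman and Srivastava \cite{baspsr}. We use it in the form given by Ravichandran for principal submatrices \cite[Proposition~3.4]{ravi}; see \cite{cdku} for another infinite-dimensional version. For a finite set $\Sigma$, let $\mu_1=\la(\Sigma)\leq\mu_2\leq\dots$ be the eigenvalues of $E$ on $V_\Sigma:=\{u\in H^s_0(\Omega):u=0\text{ on }\Sigma\}$, and set
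\[
\Phi_\Sigma(t):=\sum_k\frac1{\mu_k-t},\qquad t<\mu_1 .
\]
The series converges because $\mu_k\geq\la_k$.

\begin{lemma}\label{lem.barrier}
Let $\delta>0$, $t<\la(\Sigma)$ and $\Phi_\Sigma(t)\leq1/\delta$. Then $t+\delta<\la(\Sigma)$, and there is $x\in\Omega$ such that $\Phi_{\Sigma\cup\{x\}}(t+\delta)\leq1/\delta$.
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_\Sigma$ and $t'=t+\delta$. The first claim follows from $1/(\mu_1-t)<\Phi(t)$.

Endow $V_\Sigma$ with the Hilbert norm $(E(u)-t'\|u\|_w^2)^{1/2}$. Then $\Phi(t')=\sum_j\|e_j\|_w^2$ for every orthonormal basis $\{e_j\}$. If $\varphi_k$ are real eigenfunctions with $\|\varphi_k\|_w=1$, evaluation at $x$ is represented by $G_x=\sum_k\varphi_k(x)\varphi_k/(\mu_k-t')$, whose squared norm is $G_x(x)$. Since $V_{\Sigma\cup\{x\}}=G_x^\perp$, whenever $G_x\neq0$ we have
\[
\Phi_{\Sigma\cup\{x\}}(t')=\Phi(t')-\frac{\|G_x\|_w^2}{G_x(x)}.
\]
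The integrals of $\|G_x\|^2_w$ and of $G_x(x)$ against $w(x)dx$ are $\Phi'(t')$ and $\Phi(t')$. Hence for some $x$ the last quotient is at least $\Phi'(t')/\Phi(t')$.

By the Cauchy--Schwarz inequality $2\Phi'^2\leq\Phi\Phi''$, that is, $1/\Phi$ is concave. Therefore
\[
\delta\leq\frac1{\Phi(t)}\leq\frac1{\Phi(t')}+\delta\frac{\Phi'(t')}{\Phi(t')^2},
\]
which means that $\Phi(t')-\Phi'(t')/\Phi(t')\leq1/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.fixed}]
Start from $\Sigma=\emptyset$, $t=-\tau$ and $\delta=1/\Phi_\emptyset(-\tau)$. After $n$ applications of Lemma~\ref{lem.barrier} we have a set $\Sigma$ of $n$ points with $\Phi_\Sigma(n\delta-\tau)\leq1/\delta$. The first claim of the lemma then gives $\la(\Sigma)>(n+1)\delta-\tau$.
\end{proof}

\section{Asymptotic distribution of optimal supports}\label{sec.3}

For large $n$, problem \eqref{problem} is governed by the following problem on the whole space.

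\begin{definition}[Admissible sets]\label{def.adm}
A set $X\subseteq\R^d$ is \emph{periodic} if it is the union of $N<\infty$ distinct cosets of a lattice $\Gamma$ of full rank. Its \emph{relative density} is $\rho(X):=N/(c_d|\R^d/\Gamma|)$. A periodic set is \emph{admissible} if $E(u)\geq\|u\|^2$ for every $u\in H^s(\R^d)$ vanishing on $X$. We put
\[
\rho(d,s):=\inf\{\rho(X):X\text{ admissible}\}.
\]
\end{definition}

\begin{remark}
Admissible sets exist. If $u$ vanishes on $h\Z^d$, then $\sum_{k\in\Z^d}\widehat u(\xi+2\pi k/h)=0$ for a.e.\ $\xi$. Since $2s>d$, the Cauchy--Schwarz inequality gives $\|u\|^2\leq Ch^{2s}E(u)$.
\end{remark}

We call a sequence of sets $\Sigma_n\subseteq\Omega$ \emph{asymptotically optimal} if $\sharp\Sigma_n\leq n$ and $\la(\Sigma_n)/\Lambda_n\to1$. We do not need the supremum in \eqref{problem} to be attained.

\begin{theorem}[Asymptotic distribution]\label{teo.asy}
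As $n\to\infty$,
\begin{equation}\label{limit}
\frac{n}{\Lambda_n^\alpha}\to\rho(d,s)\,W,\qquad\frac{\Lambda_n}{\la_{n+1}}\to\kappa(d,s)=\rho(d,s)^{-1/\alpha}.
\end{equation}
If $\{\Sigma_n\}$ is asymptotically optimal, the measures $\frac1n\sum_{x\in\Sigma_n}\delta_x$ converge weakly* on $\overline\Omega$ to the probability measure with density $w^\alpha/\int_\Omega w^\alpha$. Moreover,
\begin{equation}\label{rhostar}
1\leq\rho(d,s)\leq\rho^*(\alpha):=\frac{1}{\alpha^\alpha(1-\alpha)^{1-\alpha}}\,\frac{\pi\alpha}{\sin\pi\alpha}.
\end{equation}
\end{theorem}

The proof is a localization argument. Fix a real $\chi\in C_c^\infty(B_1)$ with $\|\chi\|=1$. Given $\ell>0$, set $\chi_y(x):=\ell^{-d/2}\chi((x-y)/\ell)$, so that $\int\chi_y(x)^2dy=1$. By Plancherel's theorem in the variable $y$, for every $\eps>0$ and $u\in H^s(\R^d)$,
\begin{equation}\label{ims}
\int E(\chi_yu)\,dy=\iint\Big|\xi+\frac\zeta\ell\Big|^{2s}|\widehat\chi(\zeta)|^2|\widehat u(\xi)|^2d\zeta\,d\xi\leq(1+\eps)E(u)+C_{\eps,\ell}\|u\|^2 .
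\end{equation}
We write $\rho=\rho(d,s)$ in the rest of this section.

\begin{lemma}\label{lem.lower}
Let $\Sigma_n\subseteq\Omega$ be finite sets with $\la(\Sigma_n)\to\infty$, and let $Q$ be an open cube with $\overline Q\subseteq\Omega$. Then
\[
\liminf_{n\to\infty}\frac{\sharp(\Sigma_n\cap Q)}{\la(\Sigma_n)^\alpha}\geq\rho\,c_d|Q|\min_{\overline Q}w^\alpha .
\]
\end{lemma}

\begin{proof}
Assume that $Q$ is parallel to the axes and has side $L$. Fix $\eps>0$ and $\ell<L/3$, and let
\[
\Gamma=(L-3\ell)\Z^d,\qquad X=(\Sigma_n\cap Q)+\Gamma .
\]
Every closed ball of radius $\ell$ lies in a $\Gamma$-translate of $Q$. So, if $u\in H^s(\R^d)$ vanishes on $X$, each $\chi_yu$ has a translate that is supported in $Q$ and vanishes on $\Sigma_n$. Hence $E(\chi_yu)\geq\la(\Sigma_n)\min_{\overline Q}w\,\|\chi_yu\|^2$, and \eqref{ims} yields
\[
E(u)\geq\mu\|u\|^2,\qquad\mu:=\frac{\la(\Sigma_n)\min_{\overline Q}w-C_{\eps,\ell}}{1+\eps}.
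\]
For large $n$ we have $\mu>0$, and the dilated set $\mu^{1/(2s)}X$ is admissible. It follows that $\sharp(\Sigma_n\cap Q)\geq\rho\,c_d(L-3\ell)^d\mu^\alpha$. Let $n\to\infty$, and then $\eps,\ell\to0$.
\end{proof}

\begin{lemma}\label{lem.upper}
We have $\limsup_{n\to\infty}n/\Lambda_n^\alpha\leq\rho W$.
\end{lemma}

\begin{proof}
Fix an admissible set $X$ and numbers $\eps,\ell,L>0$. Let $Q_i$ be the closed cubes of a grid of side $L$ that meet $\Omega$. Let $Q_i^+$ be the concentric cubes of side $L+4\ell$, and let $M_i$ be the maximum of $w$ on $Q_i^+\cap\overline\Omega$. For $\la>0$ define
\[
X_i:=(\la M_i)^{-1/(2s)}X,\qquad\Sigma:=\Omega\cap\bigcup_i(X_i\cap Q_i^+).
\]
As $\la\to\infty$,
\[
\sharp\Sigma\leq(1+o(1))\,\rho(X)\,c_d\,\la^\alpha\sum_iM_i^\alpha(L+4\ell)^d .
\]
Let $u\in H^s_0(\Omega)$ vanish on $\Sigma$. If $\chi_yu\neq0$, then $B(y,\ell)$ meets some $Q_i$ and therefore lies in $Q_i^+$. Thus $\chi_yu$ vanishes on all of $X_i$, and
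\[
E(\chi_yu)\geq\la M_i\|\chi_yu\|^2\geq\la\|\chi_yu\|_w^2 .
\]
By \eqref{ims}, $(1+\eps)\la(\Sigma)\geq\la-C_{\eps,\ell}/\min w$. Choosing $\la$ as large as the constraint $\sharp\Sigma\leq n$ allows, we obtain
\[
\limsup_{n\to\infty}\frac n{\Lambda_n^\alpha}\leq(1+\eps)^\alpha\rho(X)\,c_d\sum_iM_i^\alpha(L+4\ell)^d .
\]
Now let $\eps,\ell\to0$ and then $L\to0$, using $|\partial\Omega|=0$, and take the infimum over $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.asy}]
Let $\{\Sigma_n\}$ be asymptotically optimal. By Lemma~\ref{lem.upper}, $\la(\Sigma_n)\to\infty$. Summing Lemma~\ref{lem.lower} over finite families of disjoint cubes gives $\liminf n/\Lambda_n^\alpha\geq\rho W$. Together with Lemma~\ref{lem.upper}, \eqref{courant} and \eqref{weyl}, this proves $\rho\geq1$ and \eqref{limit}.

Let $\mu$ be a weak* limit point of the measures in the statement. Its mass is at most one. By Lemma~\ref{lem.lower} and \eqref{limit},
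\[
\mu(\overline Q)\geq\frac{|Q|\min_{\overline Q}w^\alpha}{\int_\Omega w^\alpha}
\]
for every cube with $\overline Q\subseteq\Omega$. Hence the absolutely continuous part of $\mu$ has density at least $w^\alpha/\int_\Omega w^\alpha$. This already accounts for mass one, so $\mu$ is identified.

Finally, by Theorem~\ref{teo.fixed}, $\Lambda_n\geq\la$ as soon as $n+1\geq(\la+\tau)\sum_k(\la_k+\tau)^{-1}$. Take $\tau=b\la$ with $b>0$ fixed. By \eqref{weyl}, as $\la\to\infty$ this threshold is asymptotic to
\[
W\la^\alpha(1+b)b^{\alpha-1}\int_0^\infty\frac{dx}{1+x^{1/\alpha}}=W\la^\alpha(1+b)b^{\alpha-1}\frac{\pi\alpha}{\sin\pi\alpha}.
\]
The choice $b=(1-\alpha)/\alpha$ gives $\rho\leq\rho^*(\alpha)$.
\end{proof}

\section{The loss in higher dimension}\label{sec.4}

The two main results of the paper are the following.

\begin{theorem}[Universal gap]\label{teo.gap}
There is an absolute constant $c>0$ such that, for all $d\geq2$ and $s>d/2$,
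\[
\rho(d,s)\geq1+c\alpha,\qquad\text{and hence}\qquad\kappa(d,s)\leq\frac1{1+c}.
\]
\end{theorem}

\begin{theorem}[Operators of high order]\label{teo.zero}
For every fixed $d\geq2$, $\kappa(d,s)\to0$ as $s\to\infty$.
\end{theorem}

\begin{remark}
For $\alpha\leq1/2$, Theorem~\ref{teo.gap} and \eqref{rhostar} give
\[
c\alpha\leq\rho(d,s)-1\leq C\alpha\log(1/\alpha)
\]
with absolute constants. The fraction of extra supports that is needed is therefore determined up to a logarithm, uniformly in $d\geq2$. Theorem~\ref{teo.zero} says that this logarithm cannot be replaced by a constant.
\end{remark}

In the rest of this section $d\geq2$, and $X$ is an admissible set made of $N$ cosets of a lattice $\Gamma$. We denote by $\Gamma^*:=\{\eta:\eta\cdot\Gamma\subseteq2\pi\Z\}$ the dual lattice, and by $\mathcal D$ a fundamental domain of $\Gamma^*$. Note that $N\m(\mathcal D)=\rho(X)$.

\begin{definition}[Relations]
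A \emph{relation} is a finitely supported function $u\colon\Gamma^*\to\mathbb C$ such that $\sum_\eta u(\eta)e^{i\eta\cdot x}=0$ for all $x\in X$. For a bounded set $S\subseteq\R^d$, let $\mathcal R(S)$ be the space of relations supported in $S$. Let $u_S$ be the orthogonal projection of $\delta_0\in\ell^2(\Gamma^*)$ onto $\mathcal R(S)$, and set
\[
p(S):=\|u_S\|^2=u_S(0)\in[0,1].
\]
\end{definition}

Relations are defined by $N$ linear conditions, and they are preserved by the translations of $\Gamma^*$. Clearly $p(S)=0$ if $0\notin S$. By Pythagoras' theorem,
\begin{equation}\label{pyth}
\|u_{S'}-u_S\|^2=p(S')-p(S)\qquad\text{if }S\subseteq S'.
\end{equation}

The idea of the proof of Theorem~\ref{teo.gap} is as follows. For the string, the basic relation is $\sin x$, which has half of its mass at each end of the unit ball. If $\rho(X)$ were very close to one, $p$ would likewise be about $1/2$ on balls of radius slightly larger than one whose boundary passes near the origin. A dimension count leaves no room for $p$ to grow when a second ball of this kind is added. By \eqref{pyth}, $u_S$ then hardly changes when the ball is rotated about the origin. So it is almost supported in an intersection of balls, which fits in a ball of radius less than one. This is incompatible with admissibility.

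The first lemma is the dimension count, a periodic version of Landau's argument \cite{landau}.

\begin{lemma}\label{lem.count}
For every relation $u$ and every $z\in\R^d$,
\begin{equation}\label{fiber}
\sum_\eta\big(|\eta-z|^{2s}-1\big)|u(\eta)|^2\geq0 .
\end{equation}
If $S$ is a bounded Borel set containing a ball of radius one, then
\begin{equation}\label{count}
\m(S)-\rho(X)\leq\int_{\R^d}p(S-\xi)\,d\m(\xi)=\int_{\mathcal D}\dim\mathcal R(S-\theta)\,d\m(\theta)\leq\m(S)-1 .
\end{equation}
Moreover, for every $R>0$,
\begin{equation}\label{moment}
\int_{\R^d}\big(|z|^{2s}-1\big)\,p(B(z,R))\,d\m(z)\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{fiber}, apply admissibility to $\chi(x/\ell)\sum_\eta u(\eta)e^{i(\eta-z)\cdot x}$, divide by $\ell^d$, and let $\ell\to\infty$.

Let $\{u_j\}$ be an orthonormal basis of $\mathcal R(S-\theta)$. By translation invariance,
\begin{equation}\label{diag}
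p(S-\theta-\eta)=\sum_j|u_j(\eta)|^2,\qquad\eta\in\Gamma^*.
\end{equation}
Summing over $\eta$ and integrating over $\theta\in\mathcal D$ gives the equality in \eqref{count}.

The codimension of $\mathcal R(S-\theta)$ in $\ell^2(\Gamma^*\cap(S-\theta))$ is at most $N$. If $B\subseteq S$ is a unit ball, it is at least $\sharp(\Gamma^*\cap(B-\theta))$, because by \eqref{fiber} no nonzero relation is supported in a unit ball. The integral of $\sharp(\Gamma^*\cap(S-\theta))$ over $\mathcal D$ is $\m(S)$, and likewise for $B$. Both inequalities in \eqref{count} follow.

For \eqref{moment}, take $S=B_R$ and apply \eqref{fiber} to each $u_j$ with $z=-\theta$. Then sum over $j$, use \eqref{diag}, and integrate over $\mathcal D$.
\end{proof}

We denote by $P(r,R)$ the mean of $p(B(z,R))$ over the sphere $|z|=r$. It is nondecreasing in $R$, and it vanishes for $r\geq R$.

\begin{lemma}\label{lem.sphere}
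Let $0<\eps<v<1$, $\rho(X)\leq1+\eps$ and $R^d=1+v$. Then there is $r>0$ with $|r^d-1|<v$ and
\[
P(r,R)\geq q:=\frac{1-\eps/v}{1+e^{v/\alpha}}.
\]
\end{lemma}

\begin{proof}
In the variable $y=|z|^d-1$, the measure $\m$ becomes $dy$, and $|z|^{2s}-1$ becomes the convex increasing function $b(y)=(1+y)^{1/\alpha}-1$. Regard $P(\cdot,R)$ as a function $P(y)$, which vanishes for $y\geq v$. By \eqref{count}, $\int P\,dy\geq v-\eps$.

Suppose that $P<q$ on $(-v,v)$. By \eqref{moment} and the convexity of $b$,
\begin{align*}
0\leq\int bP\,dy&<b(-v)\int P\,dy+q\int_{-v}^v\big(b(y)-b(-v)\big)dy\\
&\leq-|b(-v)|(v-\eps)+qv\big(b(v)+|b(-v)|\big).
\end{align*}
Since $b(v)\leq e^{v/\alpha}-1$ and $|b(-v)|\geq1-e^{-v/\alpha}$, we have $b(v)\leq e^{v/\alpha}|b(-v)|$. The last expression is therefore nonpositive, a contradiction.
\end{proof}

Given $r$ and $R$, we abbreviate $u_z:=u_{B(z,R)}$. For $0<\ell<2r$, let $\Psi(\ell)$ be the mean of $p\big(B(z,R)\cup B(z',R)\big)$ over the pairs with $|z|=|z'|=r$ and $|z-z'|=\ell$. These pairs form one orbit of the orthogonal group $O(d)$, and we use the invariant probability measure on it. The next lemma is where roundness enters.

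\begin{lemma}\label{lem.three}
Let $0\leq\tau\leq\min\{1,\ell^2/(2r^2)\}$. For $|z|=r$, let $\beta_z$ be the sum of $|u_z(\eta)|^2$ over those $\eta$ for which
\[
|\eta-(1-\tau)z|^2\geq R^2-\tau r^2 .
\]
Then the mean of $\beta_z$ over the sphere is at most $8\big(\Psi(\ell)-P(r,R)\big)$.
\end{lemma}

\begin{proof}
Compare both $u_z$ and $u_{z'}$ with the projection associated with $B(z,R)\cup B(z',R)$. By \eqref{pyth}, the mean of $\|u_z-u_{z'}\|^2$ over the pairs is at most $4(\Psi(\ell)-P(r,R))$.

Put $h=\ell^2/(2r^2)$. For a unit vector $e\perp z$, the points
\[
z_\pm:=(1-h)z\pm r\sqrt{2h-h^2}\,e
\]
have norm $r$ and lie at distance $\ell$ from $z$. When $|z'|=r$, the condition $\eta\in B(z',R)$ reads $|\eta|^2-2\eta\cdot z'<R^2-r^2$, which is affine in $z'$. The point $(1-\tau)z$ is a convex combination of $z$, $z_+$ and $z_-$. Hence every $\eta$ in the three balls of radius $R$ with these centers satisfies
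\[
|\eta-(1-\tau)z|^2<R^2-r^2+(1-\tau)^2r^2\leq R^2-\tau r^2 .
\]
Since $u_{z_\pm}$ vanishes outside $B(z_\pm,R)$, we deduce that
\[
\beta_z\leq\|u_z-u_{z_+}\|^2+\|u_z-u_{z_-}\|^2 .
\]
It remains to average over $z$ and $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.gap}]
Let $\sigma\in(0,1/100)$ be a small absolute constant. All the constants implied by $O(\sigma)$ below are absolute. We assume that $\rho(X)\leq1+\sigma^4\alpha$ and derive a contradiction. Set
\[
v:=\sigma^3\alpha,\qquad R:=(1+v)^{1/d},\qquad\delta:=R^2-1 .
\]
Then $\delta\leq2v/d$ and $s\delta\leq\sigma^3$. Lemma~\ref{lem.sphere}, with $\eps=\sigma v$, provides $r$ with $|r^d-1|<v$ and
\begin{equation}\label{half}
P:=P(r,R)\geq\tfrac12-\sigma .
\end{equation}

\smallskip
\emph{A second ball does not increase $p$.} We claim that
\begin{equation}\label{claim}
\Psi(\ell)\leq\tfrac12+O(\sigma)\qquad\text{for some }\ell\in[2\sqrt\delta,2r).
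\end{equation}
Write $\xi=(\xi',\xi'')\in\R^2\times\R^{d-2}$. Let $t:=\sigma/\sqrt d$, so that $\delta\leq2\sigma t^2$, and put $t_1:=\sqrt{t^2-\delta}$ and $r_1:=\sqrt{r^2-\delta}$. Let $C$ be the circle $\{|\xi'|=t,\ \xi''=0\}$, and define
\[
S:=C+B_R,\qquad Z:=\big\{\xi:\ \xi'\neq0,\ \big||\xi|^2+t^2-r^2\big|\leq2t_1|\xi'|\big\}.
\]
The two points of $C$ forming an angle $\vartheta$ with $\xi'$ have squared distance $|\xi|^2+t^2-2t|\xi'|\cos\vartheta$ from $\xi$. Hence, for $\xi\in Z$, there are two points $a_\pm\in C$ at distance $r$ from $\xi$, with $|\cos\vartheta|\leq t_1/t$. Their mutual distance $\ell(\xi)=2t\sin\vartheta$ belongs to $[2\sqrt\delta,2t]$.

The set $S-\xi$ contains both balls $B(a_\pm-\xi,R)$. Applying \eqref{count} to the images of $S$ under $O(d)$ and averaging over the group, we obtain
\begin{equation}\label{sweep}
\int_Z\Psi(\ell(\xi))\,d\m(\xi)\leq\m(S)-1 .
\end{equation}

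We compute the volumes by slicing at fixed $\xi''$. A nonempty slice of $S$ lies in a disc of radius $t+\sqrt{R^2-|\xi''|^2}$. The slice of $Z$ is empty if $|\xi''|>r_1$. Otherwise, since $t^2-r^2=t_1^2-r_1^2$, it is the annulus
\[
|a-t_1|\leq|\xi'|\leq a+t_1,\qquad a:=\sqrt{r_1^2-|\xi''|^2},
\]
of area $4\pi at_1$. With $\gamma:=\pi\omega_{d-1}/\omega_d$, and using $\omega_d=2\pi\omega_{d-2}/d$, we find
\[
\m(S)\leq R^d+\gamma tR^{d-1}+\tfrac d2t^2R^{d-2},\qquad\m(Z)=2\gamma t_1r_1^{d-1}.
\]
The Gamma function is logarithmically convex, so $\omega_{d-1}^2\geq\omega_d\omega_{d-2}$. This gives $\gamma\geq\sqrt d$, that is, $\gamma t\geq\sigma$. On the other hand,
\[
R^d-1\leq\sigma^3,\qquad dt^2=\sigma^2,\qquad t_1\geq(1-2\sigma)t,\qquad r_1^2\geq1-5v/d,
\]
and the last bound implies $r_1^{d-1}\geq1-3v$. Consequently
\[
\m(S)-1\leq\gamma t\,(1+O(\sigma)),\qquad\m(Z)\geq2\gamma t\,(1-O(\sigma)),
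\]
and \eqref{claim} follows from \eqref{sweep}.

\smallskip
\emph{Conclusion.} Apply Lemma~\ref{lem.three} with this $\ell$ and with $\tau:=2\delta/r^2$, so that $R^2-\tau r^2=1-\delta$. By \eqref{half} and \eqref{claim}, the mean of $\beta_z$ is $O(\sigma)$.

On the support of $u_z$ we have $|\eta-(1-\tau)z|^2\leq(R+\tau r)^2\leq1+6\delta$. Hence \eqref{fiber}, applied to $u_z$ at the point $(1-\tau)z$, gives
\[
\big(1-e^{-s\delta}\big)\big(\|u_z\|^2-\beta_z\big)\leq\big(e^{6s\delta}-1\big)\beta_z .
\]
As $s\delta\leq\sigma^3$, this implies $\|u_z\|^2\leq8\beta_z$. Averaging over $z$ we get $P=O(\sigma)$, which contradicts \eqref{half} if $\sigma$ is small enough.

Thus $\rho(d,s)\geq1+c\alpha$ with $c=\sigma^4$. By Bernoulli's inequality, $1/\kappa(d,s)\geq(1+c\alpha)^{1/\alpha}\geq1+c$.
\end{proof}

For Theorem~\ref{teo.zero} the same mechanism is used at a scale selected by the pigeonhole principle. That scale may be much larger than $1/s$, and then \eqref{fiber} is too weak to conclude directly. We bridge the two scales with a determinant.

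\begin{definition}[Weights]
A \emph{weight} is a bounded Borel function $g\colon S\to[1,\infty)$ on a ball $S$. For $\xi\in S$ we set
\[
p_g(\xi):=\sup_{u\in\mathcal R(S-\xi)\setminus\{0\}}\frac{g(\xi)|u(0)|^2}{\sum_\eta g(\xi+\eta)|u(\eta)|^2},
\]
with $\sup\emptyset=0$. We also set $F(g):=\int_{\mathcal D}\log\det G_\theta\,d\m(\theta)$. Here $G_\theta$ is the matrix of the form $\sum_\eta g(\theta+\eta)|u(\eta)|^2$ in an $\ell^2$-orthonormal basis of $\mathcal R(S-\theta)$.
\end{definition}

\begin{remark}\label{rem.weights}
If $\{u_j\}$ is a basis of $\mathcal R(S-\theta)$ that is orthonormal for the weighted form, then, as in \eqref{diag},
\begin{equation}\label{diagw}
p_g(\theta+\eta)=g(\theta+\eta)\sum_j|u_j(\eta)|^2 .
\end{equation}
In particular $\int_Sp_g\,d\m$ does not depend on $g$, and it obeys the bounds in \eqref{count}. Suppose now that $g_t$ equals $t$ on a set $A\subseteq S$ and does not depend on $t$ elsewhere. Then Jacobi's formula for the derivative of a determinant, together with \eqref{diagw}, gives
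\begin{equation}\label{jacobi}
t\,\frac d{dt}F(g_t)=\int_Ap_{g_t}\,d\m .
\end{equation}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{teo.zero}]
Suppose the statement is false. Since $\rho(d,s)=\kappa(d,s)^{-\alpha}$, there are $T>0$ and a sequence $s\to\infty$ with admissible sets $X=X_s$ such that
\[
\rho(X)\leq1+\eps,\qquad\eps:=T\alpha\to0 .
\]
Fix two integers $K,m\geq2$. The symbols $o(\cdot)$ refer to $s\to\infty$ with $d,T,K,m$ fixed.

\smallskip
\emph{Choice of the scale.} Let $q:=1/(2+2e^{2T})$ and $D_0:=2\eps$. Lemma~\ref{lem.sphere}, with $v=2\eps$, gives $r$ such that $|r-1|<D_0$ and $P(r,1+D_0)\geq q$. Define $D_{j+1}:=D_j^{1/3}$. The numbers $P(r,1+D_j)$ are nondecreasing and lie in $[q,1]$. Hence, for some $D\in\{D_0,\dots,D_{m-1}\}$,
\[
P(r,1+D^{1/3})-P(r,1+D)\leq1/m .
\]
Put $R:=1+D$, $\ell:=D^{1/3}-D$ and $\tau:=D^{2/3}/3$. Then $\tau=o(1)$ and $\eps\leq D=o(\tau)$.

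If $|z-z'|=\ell$, then $B(z,R)\cup B(z',R)\subseteq B(z,1+D^{1/3})$. Thus $\Psi(\ell)-P(r,R)\leq1/m$. For large $s$ we have $\tau\leq\ell^2/(2r^2)$ and $R^2-\tau r^2\leq(1-\tau/3)^2$. By Lemma~\ref{lem.three}, the relations $u_z$ with $|z|=r$ have the following properties:
\begin{itemize}
\item[(a)] $u_z$ is supported in $B\big((1-\tau)z,\,1+\tau+o(\tau)\big)$;
\item[(b)] its mass outside $B\big((1-\tau)z,\,1-\tau/3\big)$ is at most $\beta_z$, and the mean of $\beta_z$ is at most $8/m$;
\item[(c)] the mean of $u_z(0)=\|u_z\|^2$ lies in $[q,1]$.
\end{itemize}

Now set
\[
R_0:=(1-\eps)^{1/d},\qquad R_1:=(1+K\eps)^{1/d},\qquad h:=R_1-R_0=o(\tau),
\]
and $R_j:=R_0+jh$. Let $J$ be the first index with $R_J\geq1+2\tau$, so that $R_J\leq1+3\tau$ for large $s$. Define
\[
S:=B_{R_J},\qquad A:=S\setminus B_{R_0},\qquad A_j:=B_{R_j}\setminus B_{R_{j-1}}\quad(1\leq j\leq J).
\]
Let $g_t$ be the weight on $S$ equal to $1$ on $B_{R_0}$ and to $t$ on $A$. We estimate $F(g_m)-F(g_1)$ in two ways.

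\smallskip
\emph{Upper bound.} Let $1\leq t\leq m$, and let $\xi=-az$ with $|z|=r$ and $|a-(1-\tau)|\leq\tau/10$. For large $s$ we have $\xi\in B_{R_0}$. By (a), $u_z\in\mathcal R(S-\xi)$. By (b), the mass of $u_z$ outside $B_{R_0}-\xi$ is at most $\beta_z$. Hence
\[
p_{g_t}(\xi)\geq\frac{u_z(0)^2}{u_z(0)+m\beta_z},
\]
where the quotient is read as $0$ if $u_z=0$. By the Cauchy--Schwarz inequality, (b) and (c), the mean of the right-hand side over $z$ is at least $q^2/9$.

These points $\xi$ fill a shell of thickness $r\tau/5$, while $A$ has thickness at most $4\tau$. Therefore
\[
\int_{B_{R_0}}p_{g_t}\,d\m\geq c_1\m(A),
\]
where $c_1>0$ depends only on $d$ and $T$. Since $\int_Sp_{g_t}\,d\m\leq\m(S)-1\leq\m(A)$, formula \eqref{jacobi} gives
\begin{equation}\label{up}
F(g_m)-F(g_1)\leq(1-c_1)\,\m(A)\log m .
\end{equation}

\smallskip
\emph{Lower bound.} Let $f_t$ be the weight on $B_{R_1}$ equal to $1$ on $B_{R_0}$ and to $t$ on $A_1$. For $u\in\mathcal R(B_{R_1}-\theta)$, inequality \eqref{fiber} with $z=-\theta$ yields
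\[
(1-e^{-T})\sum_{\theta+\eta\in B_{R_0}}|u(\eta)|^2\leq e^{KT}\sum_{\theta+\eta\in A_1}|u(\eta)|^2 .
\]
With $M:=e^{KT}/(1-e^{-T})$, it follows that $A_1-\theta$ carries at least the fraction $t/(t+M)$ of the weighted mass of every such $u$. By \eqref{diagw} and the lower bound in \eqref{count},
\begin{equation}\label{base}
\int_{A_1}p_{f_t}\,d\m\geq\frac t{t+M}\,(K-1)\eps .
\end{equation}

We pass from $g_1$ to $g_m$ by raising the weight on one layer at a time, starting from the outermost. The intermediate weight $g_{j,t}$ equals $1$ on $B_{R_{j-1}}$, $t$ on $A_j$, and $m$ on $S\setminus B_{R_j}$.

Given $\xi_1\in A_1$, let $\xi:=\xi_1+(j-1)h\,\xi_1/|\xi_1|\in A_j$. The translation by $\xi-\xi_1$ maps $B_{R_0}$ into $B_{R_{j-1}}$, and $B_{R_1}$ into $B_{R_j}$. Hence $g_{j,t}(\xi+\eta)\leq f_t(\xi_1+\eta)$ whenever $\xi_1+\eta\in B_{R_1}$, with equality at $\eta=0$. Consequently
\[
p_{g_{j,t}}(\xi)\geq p_{f_t}(\xi_1).
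\]
The map $\xi_1\mapsto\xi$ is a bijection of $A_1$ onto $A_j$, with Jacobian between $1$ and $1+o(1)$. So the integral of $p_{g_{j,t}}$ over $A_j$ also satisfies the bound \eqref{base}, and
\[
\m(A)\leq(1+o(1))\,J\,\m(A_1)=(1+o(1))\,J(K+1)\eps .
\]
Applying \eqref{jacobi} to each layer, we obtain
\begin{equation}\label{down}
F(g_m)-F(g_1)\geq J(K-1)\eps\int_1^m\frac{dt}{t+M}\geq(1-o(1))\,\frac{K-1}{K+1}\,\m(A)\log\frac{m+M}{1+M}.
\end{equation}

\smallskip
\emph{Conclusion.} Comparing \eqref{up} with \eqref{down} and letting $s\to\infty$ gives
\[
\frac{K-1}{K+1}\log\frac{m+M}{1+M}\leq(1-c_1)\log m .
\]
Neither $M$ nor $c_1$ depends on $m$, so letting $m\to\infty$ yields $(K-1)/(K+1)\leq1-c_1$. Since $c_1$ does not depend on $K$, this is false for large $K$.
\end{proof}

\section{Nonlocal strings, lattices and sampling numbers}\label{sec.5}

We now turn to $d=1$, where the periodic problem can be solved. For $1/2<s<1$, let $\mu_s$ be the solution in $(0,1)$ of
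\begin{equation}\label{mus}
\sum_{k=1}^\infty\frac{2\mu}{k^{2s}-\mu}=1 .
\end{equation}
It exists and is unique, because the left-hand side increases from $0$ to $\infty$.

\begin{theorem}[Equal spacing]\label{teo.1d}
Let $d=1$ and $s>1/2$. The infimum in Definition~\ref{def.adm} is attained by equally spaced points, and
\[
\kappa(1,s)=1\quad\text{if }s\geq1,\qquad\kappa(1,s)=4^s\mu_s<1\quad\text{if }1/2<s<1 .
\]
\end{theorem}

For $s<1$ we use Dubinin's dissymmetrization \cite{dubinin}, in the following elementary form.

\begin{lemma}\label{lem.fold}
Let $X\subseteq\R$ have period $Nh$, with $N$ points in each period. Then there is a continuous, piecewise affine, $Nh$-periodic function $\phi\colon\R\to[0,h/2]$ with slopes $\pm1$, which vanishes on $X$ and takes almost every value in $(0,h/2)$ exactly $2N$ times in each period.
\end{lemma}

\begin{proof}
Let $l_1,\dots,l_N$ be the lengths of the gaps of $X$ in one period. On a gap with $l_j\leq h$, let $\phi$ be the distance from $X$. This leaves out the levels in $(l_j/2,h/2)$.

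Since $\sum_j(l_j-h)=0$, the intervals left out can be cut into finitely many subintervals and distributed among the gaps with $l_j>h$, so that each of these gaps receives a total length $(l_j-h)/2$. On such a gap, let $\phi$ rise from $0$ to $h/2$ and then return to $0$. For each subinterval $(a,b)$ received, insert a descent from $b$ to $a$ and back when the level $b$ is first reached. The resulting path has length $l_j$, and almost every level is crossed $2N$ times in all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.1d}]
A periodic set with mean spacing $h$ has relative density $\pi/h$. Let $s\geq1$, and let $u\in H^s(\R)$ vanish on $\pi\Z$. By the inequalities of Wirtinger and H\"older,
\[
\|u\|^2\leq\|u'\|^2\leq\|u\|^{2-2/s}E(u)^{1/s}.
\]
So $\pi\Z$ is admissible, and $\rho(1,s)=1$ by \eqref{rhostar}.

Now let $s<1$. For an $L$-periodic function with Fourier coefficients $U_k$, set $E_L(U):=L\sum_k|2\pi k/L|^{2s}|U_k|^2$. For a suitable $C_s>0$ we have $|\xi|^{2s}=C_s\int_0^\infty\frac{t\xi^2}{t+\xi^2}t^{s-2}dt$, and therefore
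\begin{equation}\label{subord}
E_L(U)=C_s\int_0^\infty\Big(\min_V\int_0^L\big(|V'|^2+t|U-V|^2\big)dx\Big)t^{s-2}dt ,
\end{equation}
where $V$ ranges over the $L$-periodic $H^1$ functions. The same formula holds for $E$ on the line.

\smallskip
\emph{One support per period.} Put $\mu=\mu_s$. Let $U$ be $h$-periodic, with finite energy and $U(0)=\sum_kU_k=0$. By the Cauchy--Schwarz inequality and \eqref{mus},
\[
\mu|U_0|^2\leq\sum_{k\neq0}\big(|k|^{2s}-\mu\big)|U_k|^2,
\]
that is,
\begin{equation}\label{cell}
E_h(U)\geq\mu\Big(\frac{2\pi}h\Big)^{2s}\int_0^h|U|^2 .
\end{equation}
Equality holds for the even function $U_*$ with coefficients $1/(|k|^{2s}-\mu)$, $k\in\Z$, which vanishes at $0$ by \eqref{mus}.

\smallskip
\emph{Equally spaced supports.} Let $u\in H^s(\R)$ vanish on $h\Z$, and put $U:=(\sum_k|u(\cdot+kh)|^2)^{1/2}$. This function is continuous and $h$-periodic, with $U(0)=0$ and $\int_0^hU^2=\|u\|^2$. Apply the same operation to the competitors in the formula for $E(u)$. The triangle inequality in $\ell^2$ and \eqref{subord} then give $E_h(U)\leq E(u)$. By \eqref{cell}, $h\Z$ is admissible if $\mu(2\pi/h)^{2s}\geq1$.

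\smallskip
\emph{General supports.} Conversely, let $X$ be admissible, with period $Nh$ and $N$ points in each period. Take $\phi$ from Lemma~\ref{lem.fold} and put $U:=U_*\circ\phi$, which vanishes on $X$. For each $t$, the minimizer $V_t$ in \eqref{subord} for $U_*$ is even, and we use $V_t\circ\phi$ as a competitor for $U$. By the properties of $\phi$,
\[
\int_0^{Nh}|U|^2=N\int_0^h|U_*|^2,\qquad E_{Nh}(U)\leq NE_h(U_*).
\]
Inequality \eqref{fiber}, whose proof is valid for $d=1$, extends by density to the periodic $H^s$ functions vanishing on $X$. With $z=0$ it gives $E_{Nh}(U)\geq\int_0^{Nh}|U|^2$. Hence $\mu(2\pi/h)^{2s}\geq1$.

\smallskip
The optimal spacing is thus $h=2\pi\mu^{1/(2s)}$, and $\kappa(1,s)=(h/\pi)^{2s}=4^s\mu_s$. At $\mu=4^{-s}$, the left-hand side of \eqref{mus} equals
\[
\sum_{k\geq1}\frac2{(2k)^{2s}-1}>\sum_{k\geq1}\frac2{4k^2-1}=1,
\]
so $\mu_s<4^{-s}$.
\end{proof}

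Theorems~\ref{teo.asy}, \ref{teo.gap} and \ref{teo.1d} together answer the question raised in the introduction.

\begin{corollary}[The Courant--Hilbert principle]
We have $\Lambda_n/\la_{n+1}\to1$ if and only if $d=1$ and $s\geq1$. In all other cases, including the clamped plate $d=s=2$, the equality $\Lambda_n=\la_{n+1}$ holds for at most finitely many $n$.
\end{corollary}

Theorem~\ref{teo.1d} might suggest that the best periodic pattern is always a lattice. This is not so. Let $\rho_{\rm lat}(d,s)$ be the infimum of $\rho(X)$ over the admissible lattices, and let $\Delta_d$ be the largest density of a lattice packing of equal balls in $\R^d$.

\begin{corollary}[Lattices are not always optimal]
We have $\rho_{\rm lat}(d,s)\geq1/\Delta_d$. Moreover, $\rho(d,s)<\rho_{\rm lat}(d,s)$ in each of the following cases:
\begin{itemize}
\item[(i)] $d\geq2$ and $s$ is large enough, depending on $d$ (for $d=2$, $s\geq51$ suffices);
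\item[(ii)] $d\geq17$ and $s>d/2$ is an integer. In this case
\[
\frac{\rho_{\rm lat}(d,s)}{\rho(d,s)}\geq\frac{2^{d/2}}{(d+1)(d+2)}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Let $X=\Gamma$ be an admissible lattice, and let $\eta\in\Gamma^*\setminus\{0\}$. Then $\delta_0-\delta_\eta$ is a relation, and \eqref{fiber} with $z=\eta/2$ gives $|\eta|\geq2$. So the unit balls centered at the points of $\Gamma^*$ form a packing. Its density is $1/\m(\mathcal D)=1/\rho(X)$, which proves the first claim.

For (i), note that $\Delta_d<1$ when $d\geq2$, while $\rho^*(\alpha)\to1$ as $\alpha\to0$. In the plane, $\rho^*$ is increasing on $(0,1/2]$ and
\[
\log\rho^*(1/51)<0.0972<0.0977<\log(\sqrt{12}/\pi)=\log(1/\Delta_2).
\]

For (ii), we have $\alpha^\alpha(1-\alpha)^{1-\alpha}\geq1/2$ and $\sin\pi\alpha\geq\pi\alpha(1-\alpha)$. Since $2s\geq d+1$, these give $\rho^*(\alpha)\leq2/(1-\alpha)\leq2(d+1)$. On the other hand, Blichfeldt's bound \cite{blich} states that $\Delta_d\leq(d+2)2^{-d/2-1}$. The displayed inequality follows, and its right-hand side exceeds one for $d\geq17$.
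\end{proof}

In particular, for $d=24$ and every integer $s\geq13$ the Leech lattice is not optimal, although it is universally optimal for pair energies \cite{ckmrv}.

Our last application is to approximation theory. Consider the recovery of a function $u\in H^s_0(\Omega)$ with $E(u)\leq1$, with the error measured by $\|\cdot\|_w$. Let $g_n$ be the smallest worst-case error that can be reached from $n$ values of $u$ (the \emph{sampling number}). Let $a_n$ be the smallest one that can be reached from $n$ arbitrary linear measurements (the \emph{approximation number}). In Hilbert spaces, the optimal error for given measurements is the largest norm of an element of the unit ball annihilated by them \cite{novwoz}. Thus $g_n=\Lambda_n^{-1/2}$ and $a_n=\la_{n+1}^{-1/2}$, and our theorems read as follows.

\begin{corollary}[Function values and linear information]
The ratio $g_n/a_n$ converges to $\kappa(d,s)^{-1/2}$. For $d=1$ and $s\geq1$ the limit is one. For $d\geq2$ it is at least $\sqrt{1+c}$, with $c>0$ an absolute constant, and it tends to infinity as $s\to\infty$ with $d$ fixed.
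\end{corollary}

Two questions remain open. The first is whether the triangular lattice is optimal for the plate $d=s=2$. The second is the rate in Theorem~\ref{teo.zero}. By \eqref{rhostar}, $\kappa(d,s)\geq(1+o(1))\,d/(2es)$ as $s\to\infty$, and we do not know whether $1/s$ is the true order.

\end{document}
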